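\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Distributed Displacement Interpolation\\ Can Create Exponentially Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents that store discrete probability measures and update them by random pairwise displacement interpolations, as in the PaWBar algorithm of Cisneros-Velarde and Bullo. We prove lower bounds on the number of atoms they must store exactly. There are two-point initial measures in the plane whose consensus has, with high probability, $2^{\Omega(n)}$ atoms under the directed algorithm on a ring with two neighbors per agent, and $2^{\Omega(\sqrt{n/\log n})}$ atoms under the symmetric algorithm on the line graph. The same measures have a Wasserstein barycenter with at most $n+1$ atoms. For uniform measures on at most $N$ points each, and transport plans that are vertices of the transportation polytope, the worst case over networks is $e^{(1+o(1))N}$ atoms, against $N$ when all sizes are equal. With irrational masses, the directed algorithm on four agents can exceed every bound with positive probability. We close with a consequence for opinion dynamics.
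\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
In the PaWBar algorithm of Cisneros-Velarde and Bullo~\cite{CVB}, each agent of a network stores a probability measure. At each step a random edge is selected, and one or both of its endpoints move along the Wasserstein geodesic between their measures. For discrete data, the number of atoms governs the memory of an agent, the length of a message and the size of each local transport problem.

The convergence theorem for discrete measures in~\cite[Theorem~3.4]{CVB} assumes that every agent starts with $N$ atoms of mass $1/N$. The measures then keep $N$ atoms forever. We ask how much of this economy survives when the masses are unequal, for instance because the agents have collected samples of different sizes.

Interpolating measures with $N$ and $N'$ atoms can produce $N+N'-1$ atoms, so the obvious bound grows exponentially with time. One might expect this bound to be very pessimistic. On the real line, no agent ever holds more atoms than all the initial measures together. In every dimension some barycenter is just as sparse, and the agents' measures approach one another. We show that exponential growth nevertheless occurs in the plane, and that it persists in the limit.

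\paragraph*{Wasserstein barycenters of discrete measures}
Barycenters were introduced in~\cite{AC}. Anderes, Borgwardt and Miller~\cite[Theorem~2]{ABM} proved that $n$ measures with $N_1,\dots,N_n$ atoms have a barycenter with at most $\sum_iN_i-n+1$ atoms. In fixed dimension a barycenter can be computed in polynomial time~\cite{AB}. The closest study of support growth that we know is by Tanguy, Delon and Gozlan~\cite{TDG}. For a centralized fixed-point iteration, they discuss and test numerically an upper bound that is linear in the number of iterations. There, every transport problem has an original input as one marginal. In PaWBar, both marginals are results of earlier steps.

\paragraph*{Distributed algorithms for Wasserstein barycenters}
Bishop and Doucet~\cite{BD} proved consensus on the real line for agents that compute local barycenters. Jung and Jung~\cite{JJ} treated absolutely continuous measures on $\R^d$. Numerical solvers control the number of atoms by design: they prescribe the support~\cite{U}, or they move a fixed number of atoms by barycentric projection~\cite{Q}. We are not aware of an earlier superpolynomial lower bound on the number of atoms produced by exact interpolation in such algorithms.

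\paragraph*{Contributions}
Our examples lie in $\R^2$, and hence in $\R^d$ for all $d\ge2$. The lower bounds hold however ties between optimal plans are broken. They are compared with one elementary upper bound: if all masses are multiples of $1/L$ and the plans are vertices of the transportation polytope, there are never more than $L$ atoms. We show that this bound is essentially the truth.

First, for $L$ a power of two, initial measures with only two atoms can produce more than $L/2$ atoms with high probability under uniform edge selection (Theorem~\ref{th:two}). This takes $O(\log L)$ agents for the directed algorithm on a ring with two neighbors per agent. It takes $O(\log^2L\log\log L)$ agents for the symmetric algorithm on the line graph, which is the graph of~\cite[Theorem~3.10(ii)]{CVB}.

Second, we keep the measures uniform, as in~\cite{CVB}, but allow their sizes to differ. With sizes at most $N$ and polynomially many agents, the consensus can have $e^{(1-o(1))N}$ atoms (Theorem~\ref{th:unif}). This matches the upper bound, including the constant in the exponent.

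Third, we give all agents of a directed four-node network the same two masses $1-\alpha$ and $\alpha$. For suitable positions, the number of atoms reaches the denominator of $\alpha$ with positive probability, and it is an unbounded random variable when $\alpha$ is irrational (Theorem~\ref{th:four}).

It is well known that optimal plans need not compose outside the real line; this is the reason for the compatibility hypotheses in~\cite{PZ,CVB}. We use this failure to trim two copies of a one-dimensional measure at opposite ends. Interpolating the two copies then superposes their quantile functions with an offset, which can double the number of atoms.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} recalls the algorithm and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:opinion} discusses opinion dynamics, and Section~\ref{sec:concl} concludes.

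\section{Notation and preliminary concepts}
\label{sec:prelim}

The agents are the $n$ nodes of a graph $G$ with edge set $E$. A directed edge $(i,j)$ means that $i$ listens to $j$. We assume that $G$ is strongly connected if directed, and connected otherwise. We write $\log$ for the natural logarithm and $|\supp\mu|$ for the cardinality of the support of $\mu$.

A \emph{plan} between probability measures $\mu$ and $\nu$ on $\R^d$ is a measure $\gamma$ on $\R^d\times\R^d$ with these marginals. It is \emph{optimal} if it minimizes $\int\|x-y\|^2d\gamma$, and the minimum is $W_2^2(\mu,\nu)$. For $a\in(0,1)$, the \emph{displacement interpolant} $I_a(\gamma)$ is the law of $(1-a)X+aY$ when $(X,Y)$ has law $\gamma$.

We use two standard facts from~\cite[Theorem~6.1.4 and Lemma~7.2.1]{AGS}. First, the support of an optimal plan is cyclically monotone: permuting the second entries among finitely many of its pairs cannot lower their total cost. In particular,
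\begin{equation}\label{eq:mono}
\ip{x-x'}{y-y'}\ge0\qquad\text{for all }(x,y),(x',y')\in\supp\gamma .
\end{equation}
Second, if $\gamma$ is optimal, then the optimal plan between $I_a(\gamma)$ and $\nu$ is unique. It is the law of $((1-a)X+aY,\,Y)$.

The \emph{quantile function} of a measure $\mu$ on $\R$ with total mass $b$ is $Q_\mu(u)=\inf\{r:\mu((-\infty,r])\ge u\}$, for $0<u<b$. Its discontinuity points are the \emph{cuts} of $\mu$. A finitely supported measure has one more atom than it has cuts. On $\R$, a plan satisfying~\eqref{eq:mono} pairs $Q_\mu(u)$ with $Q_\nu(u)$. Its interpolant has quantile function $(1-a)Q_\mu+aQ_\nu$, whose cuts are those of $\mu$ together with those of $\nu$.

For finitely supported $\mu$ and $\nu$, the plans form the \emph{transportation polytope}. A \emph{vertex plan} is a vertex of this polytope. The simplex method returns vertex plans, and a unique optimal plan is a vertex plan.

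\section{Algorithm and analysis}
\label{sec:results}

\subsection{The PaWBar algorithm}
\label{sub:alg}

\begin{definition}[PaWBar algorithm~\cite{CVB}]
Agent $i$ holds a measure $\mu_i(t)$ at time $t=0,1,\dots$ At each time an edge is drawn, independently of the past, from a fixed distribution that charges every edge. Let $i,j$ be its endpoints and let $\gamma$ be an optimal plan between $\mu_i(t)$ and $\mu_j(t)$.
\begin{enumerate}
\item In the \emph{directed} algorithm, the edge $(i,j)$ has a weight $a_{ij}\in(0,1)$, and $\mu_i(t+1)=I_{a_{ij}}(\gamma)$.
\item In the \emph{symmetric} algorithm, $\mu_i(t+1)=\mu_j(t+1)=I_{1/2}(\gamma)$.
\end{enumerate}
All other measures are unchanged.
\end{definition}

When several optimal plans exist, one is chosen by an arbitrary rule depending on the history. All initial measures below are finitely supported, so the measures at finite times are too. The next proposition ensures that the limit we study exists. Its proof adapts the convex test function argument of~\cite{JJ} to random edge selection.

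\begin{proposition}[Consensus]\label{prop:cons}
With probability one, all $\mu_i(t)$ converge in $W_2$ to a common random measure $\mu_\infty$.
\end{proposition}

\begin{proposition}[Elementary upper bounds]\label{prop:upper}
Each $\mu_i(t)$, and $\mu_\infty$, has at most
\begin{enumerate}
\item $\sum_iN_i-n+1$ atoms, if $d=1$ and $\mu_i(0)$ has $N_i$ atoms;
\item\label{it:L} $L$ atoms, if all initial masses are multiples of $1/L$ and only vertex plans are used.
\end{enumerate}
\end{proposition}

\subsection{Analysis of two-point measures}
\label{sub:two}

\begin{definition}[Networks of depth $m$]\label{def:net}
For an integer $m\ge1$, a \emph{network of depth $m$} is either of the following, with uniform edge selection.
\begin{enumerate}
\item[(D)] The directed algorithm, with arbitrary weights, on the ring with nodes $\Z/n\Z$ and edges $(i,i-1)$ and $(i,i-2)$, where $n\ge100m$. We set $\varepsilon_m=e^{-m}$.
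\item[(S)] The symmetric algorithm on the line graph with $n\ge330\,m^2\log(4m)$ nodes. We set $\varepsilon_m=1/m$.
\end{enumerate}
\end{definition}

\begin{theorem}[Exponentially many atoms from two-point measures]\label{th:two}
Consider a network of depth $m$ and let $L=2^{m+1}$. There are initial measures on $\R^2$, each with two atoms whose masses are multiples of $1/L$, such that the following holds with probability at least $1-\varepsilon_m$. Some agent holds more than $2^m$ atoms at time $8n^2$, and
\[
|\supp\mu_\infty|>2^m=L/2 .
\]
\end{theorem}

\begin{remark}[Discussion of the result]
\begin{enumerate}
\item In terms of $n$, the bound is $2^{\lfloor n/100\rfloor}$ in case (D) and $2^{\Omega(\sqrt{n/\log n})}$ in case (S). By~\cite{ABM}, the same inputs have a barycenter with at most $n+1$ atoms.
\item In terms of $L$, the bound is within a factor of two of Proposition~\ref{prop:upper}\ref{it:L}. Two atoms per agent cannot be reduced to one, since Dirac masses remain Dirac masses.
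\item When all weights equal $1/2$, the input coordinates have $O(n^3)$ bits. Thus polynomially many steps on an input of polynomial length produce superpolynomially many atoms.
\item The theorem concerns exact representation. The inputs lie in a very thin strip, and the new atoms are very close together. It gives no lower bound for approximating $\mu_\infty$ to a fixed accuracy.
\end{enumerate}
\end{remark}

\subsection{Analysis of uniform measures of unequal sizes}
\label{sub:unif}

\begin{theorem}[Sharp exponent for unequal sample sizes]\label{th:unif}
Suppose that each initial measure is uniform on at most $N$ distinct points. Below, $o(1)$ refers to $N\to\infty$ and does not depend on the network.
\begin{enumerate}
\item If only vertex plans are used, then $|\supp\mu_\infty|\le e^{(1+o(1))N}$ on every network.
\item On every network of depth $N^2$ there are such initial measures on $\R^2$ for which, with probability $1-O(1/N)$,
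\[
|\supp\mu_\infty|\ge e^{(1-o(1))N}.
\]
\end{enumerate}
\end{theorem}

Thus, for vertex plans, replacing ``exactly $N$ points'' by ``at most $N$ points'' in the hypothesis of~\cite[Theorem~3.4]{CVB} raises the worst case from $N$ to $e^{(1+o(1))N}$ atoms.

\subsection{Analysis of a fixed network}
\label{sub:four}

The previous results let the network grow. On a fixed network, there is still no almost sure bound in terms of the number of agents and the number of initial atoms.

\begin{theorem}[Unboundedly many atoms with four agents]\label{th:four}
Consider the directed algorithm on four nodes, with arbitrary weights, and assume that $(4,j),(j,4)\in E$ for $j=1,2,3$. Let $\alpha\in(0,1)$, and let $q$ be its denominator in lowest terms, with $q=\infty$ if $\alpha$ is irrational. Set
\[
\mu_i(0)=(1-\alpha)\delta_0+\alpha\delta_{v_i},\qquad v_1=v_4=(1,0),\quad v_2=(1,2),\quad v_3=(-1,1).
\]
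Then, for every positive integer $M\le q$:
\begin{enumerate}
\item\label{it:four1} for all selection probabilities, $|\supp\mu_\infty|\ge M$ with positive probability;
\item\label{it:four2} for every $\varepsilon>0$ there are selection probabilities under which, with probability at least $1-\varepsilon$, agent $4$ holds at least $M$ atoms at some time.
\end{enumerate}
\end{theorem}

For rational $\alpha$ and vertex plans, Proposition~\ref{prop:upper}\ref{it:L} shows that $q$ is the exact maximum. The value $\alpha=1/2$ is the case $N=2$ of~\cite[Theorem~3.4]{CVB}.

\begin{remark}[Open problem: infinite support]\label{re:open}
Theorem~\ref{th:four} does not decide whether finitely supported inputs can give a limit with infinite support with positive probability.
\end{remark}

\section{Proofs of results in Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proofs of results in Subsection~\ref{sub:alg}}

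\begin{proof}[Proof of Proposition~\ref{prop:cons}]
All measures are supported in the convex hull $K$ of the initial atoms. Let $A(t)$ be the random row-stochastic matrix that performs the step at time $t$ on real numbers. Its mean is irreducible, so it has a positive left eigenvector $\pi$ with eigenvalue one. Put $h_i(t)=\int\|x\|^2d\mu_i(t)$. The identity
\[
\|(1-a)x+ay\|^2=(1-a)\|x\|^2+a\|y\|^2-a(1-a)\|x-y\|^2
\]
gives, for some constant $c>0$,
\[
\mathbb{E}\big[\pi^\top h(t+1)\,\big|\,\text{past}\big]\le\pi^\top h(t)-c\sum_{(i,j)\in E}W_2^2(\mu_i(t),\mu_j(t)).
\]
Taking expectations and summing over $t$ shows that the last sum is summable in $t$ with probability one. By connectivity, $W_2(\mu_i(t),\mu_j(t))\to0$ for all $i,j$.

If $\varphi$ is convex and Lipschitz on $K$, then $\max_i\int\varphi\,d\mu_i(t)$ is nonincreasing and bounded. Hence all the integrals $\int\varphi\,d\mu_i(t)$ converge to the same limit. Every polynomial is a difference of two such functions on $K$. So the measures converge weakly to a common limit, and on a compact set this is convergence in $W_2$.
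\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $d=1$, every cut of $\mu_i(t)$ is a cut of an initial measure, and there are at most $\sum_i(N_i-1)$ of these. For the second bound, a transportation polytope with integer marginals has integer vertices. By induction all masses remain multiples of $1/L$, so there are at most $L$ atoms. Both bounds pass to weak limits.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:two}}

Let $\mu$ be a finitely supported probability measure on $\{x\in\R^2:x_2\ge0\}$. Its \emph{base} is its restriction to the axis $\{x_2=0\}$, which we identify with $\R$. Its \emph{cap} is its restriction to $\{x_2>0\}$. We write $C(\mu)$ for the set of cuts of the base. We say that $\mu$
\begin{itemize}
\item is \emph{steep} if $x_2>|x_1-z_1|$ for every cap atom $x$ and every base atom $z$;
\item \emph{leans right} if $x_1>z_1$ for all such $x,z$, and \emph{leans left} if $x_1<z_1$ for all such $x,z$.
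\end{itemize}

\begin{lemma}[One interaction]\label{lem:step}
Let $\mu$ and $\nu$ be steep, with cap masses $\alpha$ and $\beta$, where $1>\alpha\ge\beta$. Let $\gamma$ be an optimal plan between them, $a\in(0,1)$, and $\sigma=I_a(\gamma)$.
\begin{enumerate}
\item\label{it:s1} The plan pairs cap atoms of $\nu$ only with cap atoms of $\mu$. Hence $\sigma$ has cap mass $\alpha$, and its cap comes from the pairs $(x,y)$ with $x$ in the cap of $\mu$.
\item\label{it:s2} $C(\mu)\subseteq C(\sigma)$. If $\alpha=\beta$, the quantile functions of the bases are averaged with weights $1-a$ and $a$.
\item\label{it:s3} If $\mu$ leans right, then $C(\nu)\cap(0,1-\alpha)\subseteq C(\sigma)$. If $\mu$ leans left, then $\big(C(\nu)-(\alpha-\beta)\big)\cap(0,1-\alpha)\subseteq C(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $(x,y)\in\supp\gamma$ with $x$ in the base and $y$ in the cap. Then the pairs of two cap atoms have mass less than $\beta\le\alpha$. So there is also $(x',y')\in\supp\gamma$ with $x'$ in the cap and $y'$ in the base. By steepness, $x'-x$ and $y-y'$ lie in the cone $\{z:z_2>|z_1|\}$. Any two vectors of this cone have a positive inner product, so $\ip{x'-x}{y'-y}<0$. This contradicts~\eqref{eq:mono} and proves~\ref{it:s1}.

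Consequently, $\gamma$ couples the base of $\mu$ with a part $\nu_0$ of the base of $\nu$, of mass $1-\alpha$. This coupling lives on the axis and satisfies~\eqref{eq:mono}. The base of $\sigma$ therefore has quantile function $(1-a)Q+aQ_{\nu_0}$, where $Q$ is that of the base of $\mu$. So $C(\sigma)$ is the union of $C(\mu)$ and the cuts of $\nu_0$. If $\alpha=\beta$, then $\nu_0$ is the whole base of $\nu$. This proves~\ref{it:s2}.

The rest of the base of $\nu$ has mass $\alpha-\beta$ and is coupled with the cap of $\mu$. Take $(x,y),(x',y')\in\supp\gamma$ with $x$ in the cap and $y,x',y'$ on the axis. Then~\eqref{eq:mono} reads $(x_1-x_1')(y_1-y_1')\ge0$. Let $Q'$ be the quantile function of the base of $\nu$. If $\mu$ leans right, the rest lies weakly to the right of $\nu_0$, so $Q_{\nu_0}(u)=Q'(u)$. If $\mu$ leans left, it lies weakly to the left, so $Q_{\nu_0}(u)=Q'(u+\alpha-\beta)$. This proves~\ref{it:s3}.
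\end{proof}

We now build inputs for which the direction of leaning is determined by the edge sequence in a simple way. Fix a network of depth $m$ and numbers $0=\alpha_0<\alpha_1<\dots<\alpha_m<1/2$. Put $d_k=\alpha_k-\alpha_{k-1}$ and
\[
\Sigma_k=\Big\{\tfrac12-\sum_{j\in J}d_j: J\subseteq\{1,\dots,k\}\Big\},\qquad 0\le k\le m.
\]
Then $\Sigma_k=\Sigma_{k-1}\cup(\Sigma_{k-1}-d_k)$ and $\Sigma_k\subset(0,1-\alpha_k)$. Choose $\theta>0$ such that all interpolation weights lie in $[\theta,1-\theta]$, and set
\[
T=8n^2,\qquad \eta=\theta^T/8,\qquad s_r=\eta^{2m+1-r}\quad(0\le r\le2m).
\]

\begin{definition}[Ranks and levels]
For $0\le r\le2m$, an \emph{input of rank $r$} is a finitely supported probability measure whose base lies in $[0,s_0]\times\{0\}$, whose cap has mass $\alpha_{\lceil r/2\rceil}$, and whose cap atoms satisfy
\[
x_2=1,\qquad s_r/2\le(-1)^rx_1\le s_r .
\]
For $r=0$ there is no cap, and we require $1/2$ to be a cut. Each agent starts with the rank of its input. An agent that is updated takes the larger of its own rank and its partner's rank. The \emph{level} of an agent of rank $r$ is $\lceil r/2\rceil$.
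\end{definition}

Ranks are only a bookkeeping device, and they depend only on the edge sequence. Let $\mathcal S$ be the event that all agents have rank $2m$ at time $T$.

\begin{lemma}[Ranks determine the geometry]\label{lem:rank}
On $\mathcal S$, at all times, the measure of an agent of level $k$ is steep, has cap mass $\alpha_k$, and has its cap in $\{x_2\ge\theta^T\}$. Up to time $T$, the measure of an agent of rank $r\ge1$ leans right if $r$ is even and left if $r$ is odd.
\end{lemma}

\begin{proof}
We show by induction on $t\le T$ that the measure of an agent of rank $r$ has cap mass $\alpha_{\lceil r/2\rceil}$, has its base in $[0,s_0]\times\{0\}$, and satisfies $|x_1|\le s_r$ at every atom. We also show that its cap atoms satisfy
\begin{equation}\label{eq:inv}
x_2\ge\theta^t,\qquad(-1)^rx_1\ge\tfrac12\theta^ts_r-s_{r-1}.
\end{equation}
These properties hold at $t=0$. They imply steepness, because $|x_1-z_1|\le2\eta<\theta^T$. They also imply the claim about leaning, because $\frac12\theta^Ts_r-s_{r-1}=3s_{r-1}>s_0$.

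Consider a step that interpolates $\mu$, of rank $r$, with $\nu$, of rank at most $r$. Exchanging $a$ and $1-a$ if necessary, we apply Lemma~\ref{lem:step}\ref{it:s1}. It gives the cap mass, and convexity gives the bounds on the base and on $|x_1|$.

If the ranks are equal, cap atoms are paired only with cap atoms, and~\eqref{eq:inv} is preserved by convexity. Otherwise each new cap atom is $\lambda x+(1-\lambda)y$, where $\lambda\ge\theta$, $x$ is a cap atom of $\mu$, $y_2\ge0$ and $|y_1|\le s_{r-1}$. Its height is at least $\theta^{t+1}$. Its first coordinate, multiplied by $(-1)^r$, is at least
\[
\lambda\big(\tfrac12\theta^ts_r-s_{r-1}\big)-(1-\lambda)s_{r-1}\ge\tfrac12\theta^{t+1}s_r-s_{r-1}.
\]
This completes the induction.

On $\mathcal S$, all cap masses are equal at time $T$. From then on, Lemma~\ref{lem:step}\ref{it:s1} pairs bases with bases and caps with caps. These stay in the convex sets $[0,s_0]\times\{0\}$ and $[-\eta,\eta]\times[\theta^T,1]$, so the measures stay steep.
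\end{proof}

On $\mathcal S$, agents of different levels interact only before time $T$. Lemmas~\ref{lem:step} and~\ref{lem:rank} therefore give two rules. Call an agent \emph{$k$-complete} if it has level $k$ and its cuts include $\Sigma_k$. Every input of rank $0$ is $0$-complete.
\begin{enumerate}
\item[(R1)] An interpolant has all the cuts of the measure of higher level, and of both measures if the levels are equal. In particular, an agent keeps its cuts as long as its level does not change.
\item[(R2)] Suppose that one of the two interacting agents is $(k-1)$-complete and the other has level $k$. The cuts of the interpolant include $\Sigma_{k-1}$ if the latter has rank $2k$, and include $\Sigma_{k-1}-d_k$ if it has rank $2k-1$.
\end{enumerate}

\begin{proposition}[Subset sums become cuts]\label{prop:sums}
Initial ranks can be assigned so that, for any inputs of these ranks, the following holds with probability at least $1-\varepsilon_m$. Some agent holds more than $|\Sigma_m|$ atoms at time $T$, and $|\supp\mu_\infty|>|\Sigma_m|$.
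\end{proposition}

\begin{proof}
For a binomial variable $B$ with mean $b$, we use the Chernoff bounds
\[
\mathbb P(B\le b/4)\le e^{-9b/32},\qquad \mathbb P(B\ge(1+x)b)\le e^{-x^2b/3}\quad(0\le x\le1).
\]
In both assignments below, some agent starts with rank $2m$. This rank reaches everyone once a suitable list of $n-1$ edges has been selected in order, not necessarily consecutively. At each step the next edge of the list is selected with probability at least $1/(2n)$. Since $T/(2n)=4n$, we get $\mathbb P(\mathcal S)\ge1-e^{-n}$. We work on $\mathcal S$, and first show that some agent is $m$-complete by time $T$.

\emph{Case (D).} Label the nodes $1,\dots,n$, with $0\equiv n$. Give node $r$ rank $r$ for $1\le r\le2m$, and give all other nodes rank $0$. Let $t_1=24nm\le T$.

Let $f$ be the largest label with nonzero rank; initially $f=2m$. While $f\le n-2$, it can increase only when one of the three edges $(f+1,f)$, $(f+2,f)$, $(f+1,f-1)$ is selected, and then by at most two. The number of such selections up to time $t_1$ is dominated by a binomial variable with mean $36m$. It is less than $49m$ except with probability $e^{-3m/2}$. In that case $f\le100m-2\le n-2$ up to time $t_1$. Nodes $n-1$ and $n$ then keep rank $0$, so nodes $0,1,\dots,2m$ keep their initial ranks.

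Now consider the list of $3m$ edges
\[
(2k-1,2k-2),\quad(2k,2k-1),\quad(2k,2k-2),\qquad k=1,\dots,m.
\]
Since $t_1/(2n)=12m$, they are selected in order by time $t_1$, except with probability $e^{-3m}$. Suppose that node $2k-2$ is $(k-1)$-complete. By (R2), the first edge gives node $2k-1$ the cuts $\Sigma_{k-1}-d_k$. By (R1), the second passes them to node $2k$. By (R2), the third gives node $2k$ the cuts $\Sigma_{k-1}$. No cuts are lost in between, by (R1), so node $2k$ becomes $k$-complete. Node $0$ is $0$-complete, and hence node $2m$ is $m$-complete at time $t_1$. The total failure probability is at most $e^{-n}+e^{-3m/2}+e^{-3m}\le e^{-m}$.

\emph{Case (S).} Let $\ell=\lceil40m\log(4m)\rceil$, so that $n\ge8m\ell+1$. Label the nodes by consecutive integers that include $-4m\ell,\dots,4m\ell$. For $1\le k\le m$, give node $p_k=-4k\ell$ rank $2k$ and node $q_k=4k\ell$ rank $2k-1$. Give all other nodes rank $0$.

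Generate the edge sequence by independent Poisson clocks of rate one on the edges. Let $\tau(p,j)$ be the first time by which the edges from $p$ to $j$ have rung in order. It is a sum of $|p-j|$ independent exponential variables of mean one. The rank of $j$ at clock time $s$ is the largest initial rank among the nodes $p$ with $\tau(p,j)\le s$.

For $p\in\{p_k,q_k\}$ and $j=\pm\ell$ we have $3\ell\le|p-j|\le5m\ell$. The Chernoff bound for sums of exponential variables gives
\[
\mathbb P\big(\big|\tau(p,j)-|p-j|\big|\ge\ell\big)\le2e^{-\ell^2/(4|p-j|)}\le2e^{-\ell/(20m)}\le\frac1{8m^2}.
\]
There are $4m$ such pairs. Except with probability $1/(2m)$, we therefore have, for all $k$,
\begin{equation}\label{eq:times}
(4k-2)\ell<\tau(p_k,-\ell),\ \tau(q_k,\ell)<4k\ell<\tau(p_k,\ell),\ \tau(q_k,-\ell)<(4k+2)\ell .
\end{equation}

We claim that the nodes $\pm\ell$ are $k$-complete at clock time $(4k+2)\ell$. By~\eqref{eq:times}, no node in $[-\ell,\ell]$ has level above $k$ up to that time. Together with (R1), this proves the claim for $k=0$.

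Assume the claim for $k-1$. By~\eqref{eq:times}, node $-\ell$ keeps level $k-1$ until $\tau(p_k,-\ell)$, when it meets a neighbor of rank $2k$. By (R2), it then has the cuts $\Sigma_{k-1}$. Likewise, node $\ell$ keeps level $k-1$ until $\tau(q_k,\ell)$, when it meets a neighbor of rank $2k-1$. It then has the cuts $\Sigma_{k-1}-d_k$.

At each time $\tau(p_k,j+1)$, for $-\ell\le j<\ell$, node $j$ has level $k$ and meets node $j+1$, of level at most $k$. By (R1), the cuts $\Sigma_{k-1}$ travel in this way from $-\ell$ to $\ell$. So node $\ell$ is $k$-complete at time $\tau(p_k,\ell)$. In the same way, the cuts $\Sigma_{k-1}-d_k$ reach node $-\ell$ at time $\tau(q_k,-\ell)$. This proves the claim.

In particular, node $\ell$ is $m$-complete as soon as it has rank $2m$, which on $\mathcal S$ happens within $T$ steps. The total failure probability is at most $e^{-n}+1/(2m)\le1/m$.

\emph{The limit.} An $m$-complete agent stays $m$-complete and has more than $|\Sigma_m|$ atoms. After time $T$ all agents have level $m$. With probability one every edge is selected infinitely often, so by (R1) all agents are $m$-complete at some time $T'\ge T$. Let $\kappa>0$ be the smallest jump, at a point of $\Sigma_m$, of any of their base quantile functions at time $T'$. By Lemma~\ref{lem:step}\ref{it:s2}, these functions are only averaged from then on. All these jumps therefore remain at least $\kappa$.

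The caps stay in $\{x_2\ge\theta^T\}$, so the bases converge weakly to the restriction of $\mu_\infty$ to the axis. Their quantile functions converge at every continuity point of the limiting quantile function. The latter thus jumps by at least $\kappa$ at each point of $\Sigma_m$, and $|\supp\mu_\infty|>|\Sigma_m|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Take $\alpha_k=(2^k-1)/L$. Then $d_k=2^{k-1}/L$, so $|\Sigma_m|=2^m$. Apply Proposition~\ref{prop:sums} with the input $\frac12\delta_{(0,0)}+\frac12\delta_{(s_0,0)}$ for rank $0$, and the input
\[
(1-\alpha_k)\delta_{(0,0)}+\alpha_k\delta_{((-1)^rs_r,\,1)},\qquad k=\lceil r/2\rceil,
\]
for rank $r\ge1$.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:unif}}

\begin{proof}[Proof of Theorem~\ref{th:unif}]
We use the prime number theorem in its three usual forms: the number $\pi(N)$ of primes up to $N$ is $(1+o(1))N/\log N$, and both $\prod_{p\le N}p$ and $\operatorname{lcm}(1,\dots,N)$ equal $e^{(1+o(1))N}$. The first statement is then Proposition~\ref{prop:upper}\ref{it:L} with $L=\operatorname{lcm}(1,\dots,N)$.

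For the second, let $\alpha_1<\dots<\alpha_m$ be all the fractions in $(0,1/2)$ with denominator at most $N$. Then $N/2-1\le m\le N^2$. So the network also has depth $m$, and $\varepsilon_m=O(1/N)$. If $\alpha_k=j/b$ with $b\le N$, choose the inputs of level $k$ to be uniform on $b$ distinct points, of which $j$ are in the cap. Choose the inputs of rank $0$ to be uniform on two points. By Proposition~\ref{prop:sums}, it remains to show that the gaps $d_k$ have at least $e^{(1-o(1))N}$ distinct subset sums.

Fix $p_0$ such that $(p-1)/2-\pi(p)\ge p/4$ for all $p\ge p_0$. Let $P$ be the set of primes in $[p_0,N]$ that do not divide $N$. Call the intervals $(i/N,(i+1)/N)$, $i\in\Z$, \emph{cells}. For $p\in P$, each fraction $j/p$ with $1\le j<p/2$ lies in a cell, and each cell contains at most one of them.

Go through $P$ in increasing order. For each $p$, choose such a fraction $x_p=j_p/p$ in a cell not used before. Fewer than $\pi(p)$ cells have been used, so there are at least $p/4$ choices.

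Let $x_p^-=\lfloor Nx_p\rfloor/N$. The intervals $(x_p^-,x_p]$ are disjoint, and their endpoints belong to $\{\alpha_0,\dots,\alpha_m\}$. Hence $\sum_{p\in P}(x_p-x_p^-)$ is a subset sum of the gaps. If two choices $(j_p)$ and $(j_p')$ give the same sum, then $\sum_p(j_p-j_p')/p\in\frac1N\Z$. Multiplying by $N\prod_{p\in P}p$ and reducing modulo each $p$ gives $j_p=j_p'$.

The primes dividing $N$ have product at most $N$. So, for a constant $c>0$,
\[
|\Sigma_m|\ge\prod_{p\in P}\frac p4\ge\frac{c}{N\,4^{\pi(N)}}\prod_{p\le N}p=e^{(1-o(1))N}.\qedhere
\]
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:four}}

\begin{proof}[Proof of Theorem~\ref{th:four}]
A \emph{visit} of $i$ to $j$ is a run of $k$ consecutive selections of $(i,j)$. By the uniqueness fact in Section~\ref{sec:prelim}, it leaves agent $i$ with the law of $\epsilon X+(1-\epsilon)Y$. Here $\epsilon=(1-a_{ij})^k$, and $(X,Y)$ is distributed according to the first plan used.

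All measures are supported in the convex hull $K$ of $0,v_1,v_2,v_3$. On $K$, each function $\ip{\cdot}{v_j}$ varies by at most $5$. Moreover,
\[
\ip{v_1}{v_2}=1,\qquad\ip{v_2}{v_3}=1,\qquad\ip{v_3}{v_1}=-1.
\]
An optimal coupling of a random vector $X$ with $\mu_j(0)$ has the form $(X,v_j\mathbf 1_F)$, where $F$ is an event of probability $\alpha$. By~\eqref{eq:mono}, the values of $\ip X{v_j}$ on $F$ are at least its values off $F$. We call such an event a \emph{top set} of $X$ for $v_j$.

\emph{Creating atoms.} Suppose that agents $1,2,3$ have not yet been updated. A \emph{round} consists of visits of agent $4$ to agents $1,2,3$, in this order, of fixed lengths for which $\epsilon_1,\epsilon_2,\epsilon_3\le1/10$. Let agent $4$ start a round with the law of $X$. The first visit produces
\[
X'=\epsilon_1X+(1-\epsilon_1)v_1\mathbf 1_F,
\]
where $F$ is a top set of $X$ for $v_1$. Since $1-\epsilon_1>5\epsilon_1$, the values of $\ip{X'}{v_2}$ on $F$ strictly exceed those off $F$. So $F$ is the only top set of $X'$ for $v_2$, and the second visit produces $X''=\epsilon_2X'+(1-\epsilon_2)v_2\mathbf 1_F$. For the same reason, the third visit produces $X'''=\epsilon_3X''+(1-\epsilon_3)v_3\mathbf 1_F$.

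Since $\ip{v_3}{v_1}=-1$, the values of $\ip{X'''}{v_1}$ on $F$ are now strictly below those off $F$. Also,
\[
\ip{X'''}{v_1}=\epsilon\ip X{v_1}+c\,\mathbf 1_F,
\]
where $\epsilon=\epsilon_1\epsilon_2\epsilon_3$ and $c$ is a constant. Let $Q$ be the quantile function of $\ip X{v_1}$. The quantile function after the round is
\[
\epsilon Q(u+1-\alpha)+c\quad\text{on }(0,\alpha),\qquad\epsilon Q(u-\alpha)\quad\text{on }(\alpha,1),
\]
with a jump at $\alpha$. Let $Z\subset\R/\Z$ consist of $0$ and the cuts of the law of $\ip X{v_1}$, so that this law has $|Z|$ atoms. The display shows that a round replaces $Z$ by $(Z+\alpha)\cup\{0\}$. After $M-1$ consecutive rounds, $Z$ contains $0,\alpha,\dots,(M-1)\alpha$. These are distinct modulo one because $M\le q$. So agent $4$ holds at least $M$ atoms, whatever it held before these rounds.

This proves~\ref{it:four2}. Indeed, if only the edges $(4,1),(4,2),(4,3)$ were selected, uniformly, then $M-1$ consecutive rounds would occur by some deterministic time with probability at least $1-\varepsilon/2$. Give the other edges so little probability that none is selected by that time, except with probability $\varepsilon/2$.

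\emph{Keeping them.} Statement~\ref{it:four1} is trivial for $M=1$, so let $M\ge2$. Start the edge sequence with $M-1$ rounds. Agent $4$ then holds a measure $\sum_kw_k\delta_{\xi_k}$ with at least $M$ distinct atoms. Let $\Delta$ be their minimum distance, and let $B_k$ be the closed ball of radius $\Delta/5$ around $\xi_k$. Continue with sufficiently long visits of agents $1,2,3$ to agent $4$. After them, every agent gives mass $w_k$ to $B_k$ for every $k$. This finite edge sequence has positive probability.

The last property persists under all later steps. Suppose that an optimal plan between two such measures moves mass between different balls. Each ball sends as much mass as it receives, so there is a cycle of distinct balls $B_{k_1},\dots,B_{k_h}$, $h\ge2$, and pairs $(x^j,y^j)$ in the support of the plan with $x^j\in B_{k_j}$ and $y^j\in B_{k_{j+1}}$, indices being taken modulo $h$. Then
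\[
\sum_j\|x^j-y^j\|^2\ge h(3\Delta/5)^2>h(2\Delta/5)^2\ge\sum_j\|x^{j+1}-y^j\|^2,
\]
which contradicts cyclical monotonicity. So each ball is coupled with itself, and by convexity the interpolant gives it mass $w_k$. In the limit, $\mu_\infty(B_k)\ge w_k>0$ for at least $M$ disjoint balls. This proves~\ref{it:four1}.
\end{proof}

\section{The memory cost of beliefs in opinion dynamics}
\label{sec:opinion}

Cisneros-Velarde and Bullo~\cite[Section~5]{CVB} compare PaWBar with the averaging of beliefs, in which agent $i$ adopts the mixture $(1-a_{ij})\mu_i+a_{ij}\mu_j$. They prefer PaWBar as a model of people who economize on memory, because it keeps Gaussian beliefs Gaussian while averaging produces mixtures. For Gaussian beliefs, our results do not affect this comparison.

For discrete beliefs about two issues, the comparison can be reversed. Suppose that each of $n$ individuals initially regards two scenarios in $\R^2$ as possible. Averaging never creates a scenario, so no individual ever considers more than $2n$ of them. Under PaWBar on the ring (D), with the beliefs of Theorem~\ref{th:two}, the common limiting belief contains more than $2^{\lfloor n/100\rfloor}$ scenarios with high probability. With a single issue this cannot happen, by Proposition~\ref{prop:upper}. A model of bounded memory based on displacement interpolation must therefore restrict the initial beliefs or include a step that merges atoms.

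\section{Conclusion}
\label{sec:concl}

With vertex plans, the common denominator of the initial masses bounds the number of atoms that PaWBar can create. We have shown that in the plane this bound is essentially attained: within a factor of two by two-point measures with dyadic masses, to leading order in the exponent by uniform measures of unequal sizes, and exactly, with positive probability, by four agents. The equal-mass hypothesis of~\cite[Theorem~3.4]{CVB} thus cannot be dropped without losing its control of the support.

Besides Remark~\ref{re:open}, two questions remain. We do not know whether two-point measures can give $2^{\Omega(n)}$ atoms on the line graph with high probability. Our construction also does not cover the directed cycle, where each agent listens to a single neighbor.

\end{document}
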